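# SIMPLIFYING THE LONG-TAIL BIAS THEOREM FOR KNN-SHAPLEY BY FOLLOWING ONE POINT AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley values computed from a recommendation log mix relevance with exposure. Anonymous (2026) quantifies this for the nearest-neighbor utility: a point loses value through its own missing exposure and gains value through the missing exposure of more distant points. The original proof derives a recursion by coupling permutations and then solves it by induction. We give a proof that needs neither step. The utility is, by definition, a weighted sum of games that each record whether one point is a neighbor. In such a game the value of that point is an elementary probability, and the nearer points split the remainder equally. These two quantities are the two coefficients of the bias formula. We recover the whole theorem, including its doubly robust bound, starting from the definition of the Shapley value.

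## 1 INTRODUCTION

An item that is rarely shown collects few clicks, so a valuation based on clicks gives it too little credit. Part of that credit goes to other items. Take three certainly relevant items and the 1-nearest-neighbor utility. Suppose the two nearest are always shown and the farthest is shown half of the time. The expected Shapley value of the farthest item falls by $1/6$, and each of the others gains $1/12$.

The main theorem of Anonymous (2026, Theorem 5.3), which we call the *source paper*, gives the general law. With $K$ neighbors, each unit of relevance missing from the log at rank $j$ costs that point $1/\max(K,j)$. If $j>K$, it also gives each nearer point $1/(j(j-1))$. The source paper obtains these coefficients from the KNN-Shapley recursion, and afterwards interprets them as a transfer of credit.

We show that the transfer itself proves the theorem. A point of rank $j>K$ plays no part in the utility of the full dataset, so its loss must be offset by gains elsewhere. Only the $j-1$ nearer points can affect whether it is a neighbor, and they do so interchangeably. The coefficient $1/(j(j-1))$ is therefore $1/j$ divided into $j-1$ equal shares.

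**Contributions.**

1. **Method** (Section 4): we derive the explicit KNN-Shapley formula for arbitrary real scores from one probability and one equal split.
2. **Theory** (Section 5): we deduce every part of the long-tail bias theorem, with the original constants and no result of the source paper assumed.
3. **Comparison** (Section 6): we list the steps of earlier derivations that the argument avoids.

## 2 Related Work

Three bodies of work are relevant. *Nearest-neighbor valuation.* Jia et al. (2019) found the KNN-Shapley recursion for binary label matches, using differences between adjacent players and a binomial identity. Wang & Jia (2023) state it without the restriction $N\ge K$. The source paper treats real scores by a coupling (its Lemma E.2) and derives the matrix form (its Lemma E.1). Lyu & Peng (2026) give a formula for every utility determined by the neighbor set, according to whether an arriving point joins that set or replaces a member.

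*Games on ordered players.* Littlechild & Owen (1973) solve the airport game, in which a coalition is worth its largest score. Milićević (2026) extends their formula to the $k$-th largest score by integrating threshold games, and notes that top-$k$ sums follow. This is the shortest earlier route we know to the formula needed here. It also uses symmetric and null players and a uniformly distributed arrival position, and that paper has a stability constant of the same form as Equation 6. Bhagat et al. (2014) decompose top-$k$ sum games element by element and evaluate the pieces by dynamic programming. We use that decomposition idea, together with the classical properties of the value (Shapley, 1953).

*Doubly robust estimation.* The corrected score and its product-form bias are standard for augmented inverse-propensity weighting (Robins et al., 1994). Their use inside KNN-Shapley is due to the source paper, and we keep its one-line calculation.

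The formulas below are thus known. Our contribution is a proof in which efficiency and symmetry solve each per-element game, so that we never determine which neighbor an arriving point displaces.

## 3 Setup: Selective Exposure and the KNN Game

Fix integers $N,K\ge1$, the features of $N$ candidates, and a query. All expectations are conditional on these. Number the candidates by increasing distance from the query, with ties broken by a fixed rule. The index $i$ is then also the rank, written $\rho$ in the source paper. Let $[j]=\{1,\dots,j\}$ and $[0]=\emptyset$.

Candidate $i$ has a relevance label $y_i\in\{0,1\}$ with mean $r_i$ and an exposure indicator $e_i\in\{0,1\}$ with mean $\pi_i$. Both means are functions of its features. The log contains $e_i$ and $\ell_i=e_iy_i$. Given estimates $\hat m_i$ of $r_i$ and $\hat\pi_i$ of $\pi_i$, the naive and doubly robust scores are

$$v_i^{\rm naive}=e_i\ell_i,\qquad v_i^{\rm DR}=\hat m_i+\frac{e_i(\ell_i-\hat m_i)}{\hat\pi_i}.$$

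**Shapley values.** A game is a real function $g$ on subsets of $[N]$ with $g(\emptyset)=0$. Let the players arrive in some order, and let $P_i$ be the set of players preceding $i$. The Shapley value $\phi_i(g)$ is the average of $g(P_i\cup\{i\})-g(P_i)$ over all $N!$ orders. Four properties follow at once.

- *Linearity:* each marginal contribution is linear in $g$, and hence so is $\phi_i$.
- *Null player:* a player who never affects $g$ receives zero.
- *Symmetry:* if exchanging two players preserves $g$, they receive equal values, because the exchange permutes the orders.
- *Efficiency:* the values sum to $g([N])$, because the marginal contributions do so in every order.

**KNN-Shapley.** Let $\mathrm{KNN}(S)$ consist of the $\min(K,|S|)$ smallest elements of $S$. For $\mathbf v\in\mathbb R^N$, put

$$u_{\mathbf v}(S)=\frac1K\sum_{j\in\mathrm{KNN}(S)}v_j,\qquad s_i(\mathbf v)=\phi_i(u_{\mathbf v}).$$

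The valuations $\mathbf s^{\rm naive}$, $\mathbf s^{\rm DR}$ and the oracle $\mathbf s^\star$ correspond to the scores $\mathbf v^{\rm naive}$, $\mathbf v^{\rm DR}$ and $\mathbf r$. The source paper computes them by a recursion, and Appendix A.2 confirms that the two descriptions agree. We use the weights

$$a_j=\frac{\min(K,j)}{Kj}=\frac1{\max(K,j)},\qquad c_j=\begin{cases}0,&j\le K,\\[2pt] \dfrac1{j(j-1)},&j>K.\end{cases}$$

## 4 Method: One Game per Point

Point $j$ is a neighbor exactly when it is present and fewer than $K$ nearer points are present. The definition of the utility therefore reads

$$u_{\mathbf v}=\frac1K\sum_{j=1}^N v_j\,g_j,\qquad g_j(S)=\mathbb 1\big[\,j\in S\ \text{ and }\ |S\cap[j-1]|<K\,\big].\tag{1}$$

**Each game has only three kinds of player.** In $g_j$, the farther points are null and the nearer points are interchangeable. Once the value of $j$ itself is known, efficiency determines all the others.

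**Lemma 4.1** (Explicit KNN-Shapley values). *For every $\mathbf v\in\mathbb R^N$ and $i\in[N]$,*

$$s_i(\mathbf v)=a_iv_i-\sum_{j>i}c_jv_j.\tag{2}$$

The first term is what point $i$ earns in its own game. The sum is what it pays in the games of the farther points.

## 5 Theory

The proofs are collected in Appendix A.

**Assumption 1** (Observation model and fitted estimates). For each $i$:

(i) $e_i$ and $y_i$ are independent.

(ii) The pair $(\hat m_i,\hat\pi_i)$ is independent of $(e_i,\ell_i)$, the clipped estimate satisfies $\hat\pi_i\ge\varepsilon>0$, and $v_i^{\rm DR}$ has finite expectation.

Condition (i) is the unconfoundedness assumption of the source paper. Condition (ii) records what its cross-fitting and clipping provide, together with the existence of the expectation under study. It is used only in part (c) below.

**Theorem 5.1** (Long-tail bias; Anonymous, 2026, Theorem 5.3). *Under Assumption 1(i), $\mathbb E[v_i^{\rm naive}]=\pi_ir_i$, and the bias $B_i:=\mathbb E[s_i^{\rm naive}-s_i^\star]$ satisfies*

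$$B_i=-a_i(1-\pi_i)r_i+C_i,\qquad C_i=\sum_{j>\max(i,K)}\frac{(1-\pi_j)r_j}{j(j-1)}\ \ge0.\tag{3}$$

*(a) We have $\partial B_i/\partial\pi_i=a_ir_i$, which is positive whenever $r_i>0$. If $\{h,t\}=\{\rho,\rho+1\}$ and $r_h=r_t=r$, then*

$$\mathbb E\big[(s_h^{\rm naive}-s_t^{\rm naive})-(s_h^\star-s_t^\star)\big]=a_\rho\,r\,(\pi_h-\pi_t).$$

*(b) $B_i\gtrless0$ if and only if $(1-\pi_i)r_i\lessgtr C_i/a_i$.*

*(c) Suppose Assumption 1(ii) also holds. If $\hat\pi=\pi$ or $\hat m=r$, then $\mathbb E[s_i^{\rm DR}-s_i^\star]=0$, whatever $\pi$ is. In general, let $b_j=(\hat m_j-r_j)(\hat\pi_j-\pi_j)/\hat\pi_j$, and let $\Delta_m$ and $\Delta_\pi$ be almost-sure bounds on $\|\hat m-r\|_\infty$ and $\|\hat\pi-\pi\|_\infty$. Then*

$$\big|\mathbb E[s_i^{\rm DR}-s_i^\star]\big|\ \le\ (2a_i-a_N)\max_j|\mathbb E\,b_j|\ \le\ \Big(\frac2K-a_N\Big)\frac{\Delta_m\Delta_\pi}{\varepsilon}.\tag{4}$$

Part (a) measures how exposure raises credit. Part (b) says that a point is overvalued when its shares of other points' losses exceed its own loss. Part (c) says that one correct estimate removes both effects.

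**The statement has the original strength.** The source paper takes $N\ge K$, so that $a_N=1/N$. Equation 4 is then the bound of its Corollary E.3, to which its part (c) refers, including the rank-dependent constant. For fixed estimates, $\mathbb E\,b_j=b_j$. For random estimates, $|\mathbb E\,b_j|$ is at most any almost-sure bound on $|b_j|$. The proviso $r_i>0$ in (a) is implicit in the original, since the derivative vanishes at $r_i=0$.

## 6 Comparison of Proofs

The combinatorial work in the theorem lies in Equation 2. Table 1 lists what each derivation needs to reach it from the definition of the Shapley value.

Table 1: Routes to Equation 2. Only the source paper states the bias theorem. For the other earlier works, the last column gives the steps we would add to their results.

| derivation | main argument | passage to Equation 2 |
|---|---|---|
| Jia et al. (2019) | pairwise-difference lemma, case split, binomial identity, base case | allow real scores, solve the recursion |
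| Anonymous (2026) | marginal formula with a displaced neighbor, base case, two-case coupling of orders | solve the recursion by induction |
| Lyu & Peng (2026), Proposition 1 | three cases for a marginal contribution, summation of Shapley coefficients | count neighbor subsets, cancel binomials, telescope |
| Milićević (2026), Theorem 3.3 | threshold representation, symmetry and a pivot probability, evaluation of an integral | average over $k\le K$, extend from sorted nonnegative scores, sum by parts |
| **this paper** | **one probability, one equal split** | **none** |

The formulas of Lyu & Peng and of Milićević also cover games that ours does not. For the present game, the threshold route can be shortened by using finite sums and treating all $k\le K$ together. It still has to pass to the differences $v_j-v_{j+1}$ and back. Equation 1 needs no change of variables, since both the utility and the bias formula are written in the individual scores.

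## 7 Conclusion

The long-tail bias formula follows from tracking the credit attached to a single score. Its owner receives the fraction $1/\max(K,j)$ of it. If the owner is not among the final $K$ neighbors, the nearer points pay that amount in equal shares. Applying this rule to the bias of the scores gives both the naive and the doubly robust conclusions. The separate results of the source paper on concentration and feedback dynamics are outside our scope.

## APPENDIX

## A PROOFS

### A.1 Proof of Lemma 4.1 (explicit KNN-Shapley values)

*Proof.* Fix $j$ and consider the game $g_j$ of Equation 1.

*Farther points.* A player $i>j$ never affects $g_j$, so $\phi_i(g_j)=0$.

*The point itself.* Player $j$ contributes $1$ if it is among the first $K$ members of $[j]$ to arrive, and $0$ otherwise. Its position among these $j$ players is uniform, so $\phi_j(g_j)=\min(K,j)/j=Ka_j$.

*Nearer points.* The game depends on the players $i<j$ only through how many are present. By symmetry and efficiency, they share $g_j([N])-Ka_j$ equally. This amount is $1-1=0$ if $j\le K$, and $0-K/j$ if $j>K$. In both cases $\phi_i(g_j)=-Kc_j$ for every $i<j$.

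Multiplying by $v_j/K$ and summing over $j$ gives Equation 2. □

### A.2 Proof of Theorem 5.1 (long-tail bias)

*Proof.* The coefficients in Equation 2 are deterministic. Hence any random score vector $\mathbf v$ with finite mean satisfies

$$\mathbb E[s_i(\mathbf v)]-s_i^\star=s_i(\mathbb E\mathbf v-\mathbf r).$$

*Decomposition.* By Assumption 1(i), $\mathbb E[v_j^{\rm naive}]=\mathbb E[e_jy_j]=\pi_jr_j$. Thus $B_i$ is the right side of Equation 2 at $v_j=-(1-\pi_j)r_j$, which is Equation 3. Every term of $C_i$ is nonnegative.

*(a).* The sum $C_i$ does not involve $\pi_i$, so $\partial B_i/\partial\pi_i=a_ir_i$. Next, $c_j=a_{j-1}-a_j$ for $j\ge2$: both sides vanish for $j\le K$, and both equal $\frac1{j-1}-\frac1j$ for $j>K$. Subtracting consecutive instances of Equation 2 gives

$$s_\rho(\mathbf v)-s_{\rho+1}(\mathbf v)=a_\rho v_\rho-(c_{\rho+1}+a_{\rho+1})v_{\rho+1}=a_\rho(v_\rho-v_{\rho+1}).\tag{5}$$

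At $v_j=-(1-\pi_j)r_j$ with $r_h=r_t=r$, this reads $B_h-B_t=a_\rho r(\pi_h-\pi_t)$, whichever of $h,t$ is nearer.

*(b).* Divide Equation 3 by $a_i>0$.

*(c).* By Assumption 1(ii), conditioning on $(\hat m_j,\hat\pi_j)$ leaves the means of $e_j$ and $e_j\ell_j$ equal to $\pi_j$ and $\pi_jr_j$. Therefore

$$\mathbb E[v_j^{\rm DR}\mid\hat m_j,\hat\pi_j]-r_j=\hat m_j-r_j+\frac{\pi_j(r_j-\hat m_j)}{\hat\pi_j}=b_j.$$

Taking expectations for each $j$ separately gives $\mathbb E[s_i^{\rm DR}-s_i^\star]=s_i(\mathbb E\mathbf b)$. If either estimate is correct, then $\mathbf b=0$ and the bias vanishes. In general, Equation 2 and $c_j=a_{j-1}-a_j\ge0$ give

$$|s_i(\mathbf v)|\le\Big(a_i+\sum_{j>i}c_j\Big)\|\mathbf v\|_\infty=(2a_i-a_N)\|\mathbf v\|_\infty.\tag{6}$$

Take $\mathbf v=\mathbb E\mathbf b$. Since $a_i\le1/K$ and $|b_j|\le\Delta_m\Delta_\pi/\varepsilon$ almost surely, Equation 4 follows. □

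**Agreement with the recursion.** Equation 2 at $i=N$ gives $s_N=a_Nv_N$. Together with Equation 5, this is the recursion used in the source paper, and it has only one solution. The theorem therefore holds whether the valuations are defined as Shapley values or as outputs of that recursion.
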